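\documentclass[review,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\begin{frontmatter}

\title{Exactness of Kronecker weights for Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kronecker weights of Mei and Ogura give lower bounds on the moment Lyapunov exponents of a continuous-time Markov jump linear system. We determine when weights of finite order give the exact exponent. For the first moment of an irreducible system, this happens if and only if the system is the Kronecker sum of a skew-symmetric system and a system with an invariant cone. The criterion extends to reducible systems and to all integer moments. We then show that the bound from skew-symmetric weights stops improving at an explicit order, which for the first moment is $(n+1)\sqrt N$ in dimension $n$ with $N$ modes. Its final value is given by a linear matrix inequality. Finally, we prove a dichotomy for the odd moments of generic systems: either no weights are needed, or all stable weights of order $m$ miss the exponent by at least an inverse power of $m$.
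\end{abstract}

\end{frontmatter}

\section{Introduction}

The mean square stability of a Markov jump linear system is decided by the eigenvalues of one matrix~\cite{Feng1992,Costa2013}. The same is true of all even moments, and of all integer moments of positive systems~\cite{Ogura2014}; see~\cite{Protasov1997} for discrete time. For an odd moment of a general system, trajectories of opposite signs cancel in the mean, and the eigenvalues give only a lower bound on the growth rate.

Ogura, Preciado, and Jungers~\cite{Ogura2016} reduced this cancellation by taking Kronecker products with an auxiliary system, and Mei and Ogura~\cite{Mei2018} developed the method in continuous time. Their weights are the matrices of any stable switched linear system. They proved that the bound is nondecreasing in the order of the weights, and they proposed local optimization over skew-symmetric weights to compute it. Their paper contains two situations in which the bound for the first moment is exact. Positive systems need no weights, and a system of planar rotations is handled by weights that undo the rotation. This raises the question of whether there are any others.

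Related equality problems have been solved. Chitour et al.~\cite{Chitour2021}, using~\cite{Protasov2017}, showed that the almost sure and worst-case growth rates of an irreducible system agree only if its matrices are skew-symmetric up to a shift and a change of basis. Guivarc'h and Le Page~\cite{Guivarch2016} studied transfer operators of strongly irreducible and proximal products of i.i.d.\ matrices, whose behavior on the sphere depends on the existence of an invariant cone. These results do not settle the question. The weighted system need not be irreducible or proximal, and the weights range over a noncompact set, so the best bound need not be attained.

We prove that, for the first moment of an irreducible system, the only exact cases are the Kronecker sums of a skew-symmetric system and a cone-preserving system. Two further results describe the remaining systems. First, the bound from skew-symmetric weights becomes constant at a finite order, where it can be computed globally by semidefinite programming. It therefore leaves a positive gap outside the exact cases. Second, for an odd moment of a generic system without an invariant cone, arbitrary stable weights of order $m$ leave a gap of at least $cm^{-\gamma}$.

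After fixing notation, we recall the bounds and state the classification in Section~\ref{sec:main}. Section~\ref{sec:proof} contains its proof. Section~\ref{sec:skew} treats skew-symmetric weights, and Section~\ref{sec:gap} estimates the gap.

\subsection{Mathematical preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mu(\cdot)$ for the spectral abscissa. The symbol $\oplus$ always denotes the Kronecker sum $A\oplus B=A\otimes I+I\otimes B$, so that $e^{A\oplus B}=e^A\otimes e^B$. The Kronecker sum of $p$ copies of $A$ is $A^{\oplus p}$. The vector $x^{[p]}$ lists the monomials of degree $p$ in $x$, scaled so that $\|x^{[p]}\|=\|x\|^p$. The matrix $A_{[p]}$ governs $x^{[p]}$ when $dx/dt=Ax$. It represents the restriction of $A^{\oplus p}$ to the symmetric tensors.

A \emph{family} is a tuple $A=(A_1,\dots,A_N)$ of real square matrices of the same order. Operations on families act on each index separately, and similarity means simultaneous similarity. A family is \emph{irreducible} if its matrices have no common nontrivial real invariant subspace. Every family is similar to a block triangular one with irreducible diagonal blocks, which we call its \emph{constituents}. A cone is \emph{proper} if it is closed, convex, contains no line, and spans the space. A family $A$ is \emph{cone-preserving} if some proper cone is invariant under $e^{tA_i}$ for all $i$ and $t\ge0$. Families of Metzler matrices are examples.

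A \emph{word} is a finite, possibly empty, sequence $\sigma=((i_1,t_1),\dots,(i_k,t_k))$ of modes $i_l\in\{1,\dots,N\}$ and real times $t_l$. We write $\sigma\ge0$ if all its times are nonnegative. Given a family $A$ and matrix functions $w_1,\dots,w_N$, we put
\[
\Phi_\sigma=e^{t_kA_{i_k}}\cdots e^{t_1A_{i_1}},\qquad
\Psi_\sigma=w_{i_k}(t_k)\cdots w_{i_1}(t_1).
\]
The word $\sigma\tau$ is $\tau$ followed by $\sigma$, so that $\Phi_{\sigma\tau}=\Phi_\sigma\Phi_\tau$ and $\Psi_{\sigma\tau}=\Psi_\sigma\Psi_\tau$. Let $\cS=\{\Phi_\sigma:\sigma\ge0\}$, and let $\cC$ be the closure of the set of positive multiples of elements of $\cS$. If $A$ is irreducible, then $\cS x$ spans the space for each $x\neq0$.

If $\{\Psi_\sigma:\sigma\ge0\}$ is bounded, then
\begin{equation}\label{eq:norm}
|y|=\sup_{\sigma\ge0}\|\Psi_\sigma y\|
\end{equation}
is a norm, and $|w_i(t)y|\le|y|$ for $t\ge0$. A family $W$ is \emph{stable} if this boundedness holds for $w_i(t)=e^{tW_i}$.

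\section{Exactness analysis}\label{sec:main}

Subsection~\ref{sec:bounds} collects the known facts about the bounds, and Subsection~\ref{sec:result} states when they are exact.

\subsection{Markov jump linear systems and Kronecker weights}\label{sec:bounds}

Throughout the paper, $r$ is an irreducible continuous-time Markov process on $\{1,\dots,N\}$, where $N\ge2$. Its generator is $Q=[q_{ij}]$, and $q_i=-q_{ii}>0$. For a family $A$ of order $n$, let $\Phi(t)$ be the transition matrix of the system
\[
\frac{dx}{dt}=A_{r(t)}x(t).
\]
For a positive integer $p$, the $p$th moment Lyapunov exponent is
\[
\Lambda_p(A)=\lim_{t\to\infty}\frac1t\log\max_i\mathbb E_i\bigl[\|\Phi(t)\|^p\bigr],
\]
where $\mathbb E_i$ is the expectation given $r(0)=i$. The limit exists by submultiplicativity. The system is exponentially $p$th mean stable exactly when $\Lambda_p(A)<0$. The mean of $e_{r(t)}\otimes x(t)^{[p]}$ solves the linear differential equation with matrix
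\[
\cT_p(A)=Q^\top\otimes I+\diag\bigl((A_1)_{[p]},\dots,(A_N)_{[p]}\bigr),
\]
where $e_i$ is the $i$th unit vector~\cite{Ogura2014}.

\begin{definition}[\cite{Mei2018}]
The quantity $\cU_{m,p}(A)$ is the supremum of $\mu(\cT_p(W\oplus A))$ over all stable families $W$ of order $m$. The quantity $\cV_{m,p}(A)$ is the supremum over all skew-symmetric families $W$ of order $m$.
\end{definition}

Replacing each $A_i$ by $A_i-\alpha I$ lowers $\Lambda_p$, $\cU_{m,p}$, and $\cV_{m,p}$ by $p\alpha$. We call this a \emph{shift}. Up to a shift, the instability criterion of Mei and Ogura reads as follows.

\begin{proposition}[{\cite[Theorem~1]{Mei2018}}]\label{prop:bound}
We have $\cV_{m,p}(A)\le\cU_{m,p}(A)\le\Lambda_p(A)$.
\end{proposition}

The next fact is standard; compare~\cite{Ogura2014,Protasov1997}. We include the argument for a general cone.

\begin{proposition}\label{prop:cone}
If $p$ is even or $A$ is cone-preserving, then $\mu(\cT_p(A))=\Lambda_p(A)$.
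\end{proposition}

\begin{proof}
Let $K$ be $\R^n$ in the first case and the invariant cone in the second. There is a form $f$ of degree $p$ with $f(x)\ge\|x\|^p$ on $K$. In the second case it can be taken to be a power of a linear form. For $x\in K$ we obtain
\[
\mathbb E_i[\|\Phi(t)x\|^p]\le\mathbb E_i[f(\Phi(t)x)]\le C\|e^{t\cT_p(A)}\|\,\|x\|^p .
\]
Since $K$ contains a basis, $\Lambda_p(A)\le\mu(\cT_p(A))$. The reverse inequality is Proposition~\ref{prop:bound} with zero weights.
\end{proof}

\subsection{Main result}\label{sec:result}

\begin{definition}
A family \emph{splits} if it is similar to $S\oplus B$, where $S$ is a family of skew-symmetric matrices and $B$ is cone-preserving. Either factor may have order one.
\end{definition}

\begin{theorem}\label{thm:main}
For an irreducible family $A$ of order $n$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\cU_{m,1}(A)=\Lambda_1(A)$ for some $m$.
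\item $\mu(\cT_1(W\oplus A))=\Lambda_1(A)$ for some skew-symmetric $W$ of order at most $n$.
\item $A$ splits.
\end{enumerate}
\end{theorem}

In particular, exactness does not depend on the transition rates. If $n$ is prime, the exact irreducible families are the cone-preserving ones and those similar to $(S_i+\alpha_iI)_i$ with $S_i$ skew-symmetric. The general case reduces to the theorem.

\begin{corollary}\label{cor:general}
For any family $A$ of order $n$ and any positive integer $p$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\cU_{m,p}(A)=\Lambda_p(A)$ for some $m$.
\item $\mu(\cT_p(W\oplus A))=\Lambda_p(A)$ for some skew-symmetric $W$ of order at most $n^p+p-1$.
\item Some constituent $A'$ of $A^{\oplus p}$ splits and satisfies $\Lambda_1(A')=\Lambda_p(A)$.
\end{enumerate}
\end{corollary}

\begin{example}\label{ex:split}
Let
\[
\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
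B_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B_2=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
\]
The family $S=(\Omega,-\Omega)$ is the rotation example of~\cite{Mei2018}, and $B$ is Metzler. The family $A=S\oplus B$ of order four splits, but it belongs to neither of the two basic classes. Indeed, $A_1$ has no real eigenvalue, which excludes an invariant proper cone by the Perron--Frobenius theorem, and $A_1$ is not diagonalizable over $\mathbb C$.
\end{example}

\section{Proof}\label{sec:proof}

The substantial implication is that (a) implies (c). We first turn equality of the exponents into an inequality along every switching path (Proposition~\ref{prop:path}). We then extract the two factors from this inequality (Proposition~\ref{prop:split}). The first three lemmas are stated for general $p$ because they are needed again later.

\begin{lemma}\label{lem:lift}
Let $W$ and $A$ be families, and put $W_i'=\diag(W_i,0_{p-1})$.
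\begin{enumerate}[(i)]
\item $\Lambda_p(A)=\Lambda_1(A^{\oplus p})$.
\item Each eigenvalue of $\cT_p(W\oplus A)$ is an eigenvalue of $\cT_1(W^{\oplus p}\oplus A^{\oplus p})$.
\item Each eigenvalue of $\cT_1(W\oplus A^{\oplus p})$ is an eigenvalue of $\cT_p(W'\oplus A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) follows from $\|\Phi^{\otimes p}\|=\|\Phi\|^p$. For (ii), the family $(W\oplus A)_{[p]}$ is a restriction of $(W\oplus A)^{\oplus p}$, which becomes $W^{\oplus p}\oplus A^{\oplus p}$ after reordering tensor factors. For (iii), note that $W'\oplus A=\diag(W\oplus A,A,\dots,A)$ has $p$ blocks. The monomials having degree one in the variables of each block evolve by $W\oplus A^{\oplus p}$.
\end{proof}

The next lemma is a continuous-time version of the invariant norms in~\cite{Protasov1997}.

\begin{lemma}\label{lem:h}
Let $A$ be irreducible and $\Lambda_p(A)=0$. There are functions $h_1,\dots,h_N$, each the $p$th power of a norm on $\R^n$, such that
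\begin{equation}\label{eq:h}
\sum_{j\ne i}q_{ij}\int_0^\infty e^{-q_it}h_j(e^{tA_i}x)\,dt\le h_i(x).
\end{equation}
Moreover, $\epsilon_0=\frac12\min_i\bigl(q_i-p\mu(A_i)\bigr)$ is positive.
\end{lemma}

\begin{proof}
For $s>0$, the function $h_i^s(x)=\int_0^\infty e^{-st}\mathbb E_i[\|\Phi(t)x\|^p]\,dt$ is the $p$th power of a norm. Conditioning on the first jump shows that these functions satisfy \eqref{eq:h} with $q_i+s$ in the exponent. Scale them by a common factor so that their maximum over $i$ and the unit sphere is one. Their $p$th roots are then $1$-Lipschitz. Along a sequence $s\downarrow0$, the functions converge to $p$th powers $h_i$ of seminorms, not all zero. Fatou's lemma gives \eqref{eq:h}.

If $h_i(x)=0$ and $q_{ij}>0$, then \eqref{eq:h} gives $h_j(e^{tA_i}x)=0$ for all $t\ge0$. Taking $t=0$ and using the irreducibility of $r$, we see that the seminorms have the same kernel. This kernel is then invariant under every $A_i$, so it is zero. Finally, \eqref{eq:h} shows that $e^{-q_it}\|e^{tA_i}\|^p$ is integrable, so $p\mu(A_i)<q_i$.
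\end{proof}

For $X\in\R^{n\times p}$, let $h_i(X)$ be the sum of the values of $h_i$ on the columns of $X$. Given matrix functions $w_i$, define an operator on $N$-tuples of functions by
\[
(\cK_\epsilon\varphi)_i(y,X)=\sum_{j\ne i}q_{ij}\int_0^\infty e^{(\epsilon-q_i)t}\,\varphi_j\bigl(w_i(t)y,e^{tA_i}X\bigr)\,dt .
\]
Regarding $h$ as independent of $y$, we have $\cK_0h\le h$.

\begin{lemma}\label{lem:F}
In the setting of Lemma~\ref{lem:h}, let $W$ be stable of order $m$, and suppose that $\mu(\cT_p(W\oplus A))=-\epsilon$ with $0\le\epsilon\le\epsilon_0$. Then there are a stable family $V$ of order $2m^p$ and real functions $F_i(y,X)$, not all zero and linear in $y$ and in each column of $X$, such that $F=\cK_\epsilon F$ for $w_i(t)=e^{tV_i}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lift}, the matrix $\cT_1(W^{\oplus p}\oplus A^{\oplus p})$ has an eigenvalue with real part $-\epsilon$. Let $\omega$ be its imaginary part, and put $V_i=(\omega\Omega)\oplus W_i^{\oplus p}$ with $\Omega$ from Example~\ref{ex:split}. Then $V$ is stable, and $-\epsilon$ is an eigenvalue of $\cT_1(D)$, where $D=V\oplus A^{\oplus p}$. A real left eigenvector $(\ell_1,\dots,\ell_N)$ satisfies
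\[
\ell_i\bigl((q_i-\epsilon)I-D_i\bigr)=\sum_{j\ne i}q_{ij}\ell_j .
\]
Since $\mu(D_i)\le p\mu(A_i)<q_i-\epsilon$, the matrix in parentheses has the inverse $\int_0^\infty e^{(\epsilon-q_i)t}e^{tD_i}dt$. We can therefore take $F_i(y,X)=\ell_i(y\otimes x_1\otimes\dots\otimes x_p)$, where $x_1,\dots,x_p$ are the columns of $X$.
\end{proof}

A maximizing sequence of weights may be unbounded, so we pass to the limit in the flows of the weights. We then use a maximum principle, as in Wielandt's treatment of equality in the Perron--Frobenius theorem~\cite{Wielandt1950}.

\begin{proposition}\label{prop:path}
Let $A$ be irreducible and $\cU_{m,1}(A)=\Lambda_1(A)=0$. Put $M=2m$. There are real analytic functions $w_i\colon\R\to\R^{M\times M}$, a bilinear form $F$ on $\R^M\times\R^n$, and vectors $y_0$ and $x_0\ne0$ such that
\begin{equation}\label{eq:path}
\sup_{\sigma\ge0}\|\Psi_\sigma\|<\infty,\qquad
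F(\Psi_\sigma y_0,\Phi_\sigma x_0)\ge\|\Phi_\sigma x_0\|\quad\text{for all }\sigma\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:F} gives sequences $V^{(k)}$, $F^{(k)}$, and $\epsilon_k\to0$. Apply John's ellipsoid theorem to the norm \eqref{eq:norm} of $V^{(k)}$. After a change of basis in $\R^M$ depending on $k$, we have $\|\Psi^{(k)}_\sigma\|\le\sqrt M$ for all $\sigma\ge0$. Normalize $F^{(k)}$ in this basis. Along a subsequence, $F^{(k)}\to F\ne0$, and $e^{tV_i^{(k)}}$ converges weak-$*$ in $L^\infty(0,\infty)$ to a function $w_i$. The functions $e^{(\epsilon_k-q_i)t}e^{tA_i}$ converge in $L^1$, so $F=\cK_0F$.

The Laplace transforms $(sI-V_i^{(k)})^{-1}$ converge to that of $w_i$ for $s>0$. Let $R_i$ be the limit at $s=1$. By the resolvent identity, the transform of $w_i$ equals $R_i(I+(s-1)R_i)^{-1}$ near $s=1$. It is thus rational, and it vanishes at infinity. Hence $w_i$ agrees almost everywhere with an exponential polynomial, with which we identify it.

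For a fixed sequence of modes, $\Psi^{(k)}_\sigma$ converges weak-$*$ to $\Psi_\sigma$ as a function of the times. This follows by testing against products of integrable functions of one variable. Therefore $\|\Psi_\sigma\|\le\sqrt M$ for almost all $\sigma\ge0$, and for all $\sigma\ge0$ by continuity.

Let $|\cdot|$ be the norm \eqref{eq:norm} for the functions $w_i$. Scale $F$ so that the maximum of $F_i(y,x)/h_i(x)$ over $i$, $|y|\le1$, and $x\ne0$ is one. Relabel the modes so that it is attained at $(1,y_0,x_0)$. On $|y|\le1$, the difference $\delta=h-F$ satisfies $\delta\ge0$ and $\cK_0\delta\le\delta$. By continuity, if $|y|\le1$, $\delta_i(y,x)=0$, and $q_{ij}>0$, then
\begin{equation}\label{eq:zero}
\delta_j\bigl(w_i(t)y,e^{tA_i}x\bigr)=0\quad\text{for all }t\ge0 .
\end{equation}

Fix a closed walk from mode $1$ in the transition graph of $r$ that visits every mode. Assign the time $t$ to one visit to mode $i$, and the time zero to all other visits. Let $\tilde w_i(t)$ be the product $\Psi$ of the resulting word. The product $\Phi$ of this word is $e^{tA_i}$. By \eqref{eq:zero}, the set $\{(y,x):|y|\le1,\ \delta_1(y,x)=0\}$ is invariant under $(\tilde w_i(t),e^{tA_i})$ for all $i$ and $t\ge0$. Thus the functions $\tilde w_i$ and a positive multiple of $F_1$ satisfy \eqref{eq:path}.
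\end{proof}

We next recall the structure of the elements of least rank in $\cC$. The argument is classical; see~\cite{Radjavi2000}.

\begin{lemma}\label{lem:pi}
Let $A$ be irreducible, and let $d$ be the least rank of a nonzero element of $\cC$. Then $\cC$ contains a projection $\pi$ onto a subspace $E$ of dimension $d$, and a compact group $G$ with identity $\pi$, such that
\[
\pi\cC\pi=\{ag:a\ge0,\ g\in G\}.
\]
The group $G$ acts irreducibly on $E$.
\end{lemma}

\begin{proof}
Take $T\in\cC$ of rank $d$, with range $E$, and $\Phi\in\cS$ with $T\Phi T\ne0$. By minimality, $T\Phi$ is injective on $E$, so its kernel $E'$ is a complement of $E$. The elements of $\cC$ that vanish on $E'$ and have range in $E$ form a closed semigroup. Its nonzero elements are invertible on $E$.

Let $G$ consist of those whose determinant on $E$ is $\pm1$. It is bounded, since otherwise a limit of $g/\|g\|$ would be nonzero and singular on $E$. A compact semigroup of invertible maps is a group. The identity $\pi$ of $G$ is the projection onto $E$ along $E'$, and the formula for $\pi\cC\pi$ follows. Finally, $\pi\cS z$ spans $E$ for each nonzero $z\in E$, so $G$ is irreducible.
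\end{proof}

We give $E$ a $G$-invariant inner product and regard the elements of $\pi\cC\pi$ as maps on $E$ when convenient.

\begin{proposition}\label{prop:split}
Let $A$ be irreducible. If \eqref{eq:path} holds for real analytic functions $w_i\colon\R\to\R^{M\times M}$, a bilinear form $F$, and vectors $y_0$ and $x_0\ne0$, then $A$ splits and $d\le M$.
\end{proposition}

\begin{proof}
\emph{Step 1: an intertwining map.}
Replacing $(y_0,x_0)$ by $(\Psi_\tau y_0,\Phi_\tau x_0)$ for a suitable $\tau\ge0$, we may assume $\pi x_0\ne0$. Let $\Gamma$ be the closure of $\{(\Psi_\sigma,a\Phi_\sigma):\sigma\ge0,\ a>0\}$. It is a semigroup, and $F(\Psi y_0,\Phi x_0)\ge\|\Phi x_0\|$ for all $(\Psi,\Phi)\in\Gamma$. Its first components are bounded, so its second components fill $\cC$. Hence $H=\{(\Psi,g)\in\Gamma:g\in G\}$ is a compact semigroup that maps onto $G$.

Every nonempty compact semigroup $H$ has an idempotent $\mathbf e$ for which $\mathbf eH\mathbf e$ is a compact group~\cite{Hofmann1966}. Here $\mathbf e=(\psi,\pi)$ for some idempotent $\psi$, and $\hat G=\mathbf eH\mathbf e$ still maps onto $G$. Using the Haar measure of $\hat G$, define $J\colon\R^M\to E$ by
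\[
\langle Jy,z\rangle=\int_{\hat G}F(\Psi y,gz)\,d(\Psi,g),\qquad z\in E .
\]
The integrand is positive for $(y,z)=(y_0,\pi x_0)$, so $J\ne0$. Invariance of the measure gives
\begin{equation}\label{eq:J}
J\Psi=gJ\quad\text{for all }(\Psi,g)\in\hat G .
\end{equation}
In particular, $J\psi=J$. The range of $J$ is $G$-invariant, so $J$ is onto and $d\le M$. Multiplying a right inverse of $J$ by $\psi$, we obtain $J'\colon E\to\R^M$ with $JJ'=I$ and $\psi J'=J'$.

\emph{Step 2: analytic continuation.}
For every word $\sigma$, put
\[
u_\sigma=J\Psi_\sigma J',\qquad a_\sigma=d^{-1}\tr\bigl(u_\sigma^*\,\pi\Phi_\sigma|_E\bigr).
\]
We claim that, for all real times,
\begin{equation}\label{eq:u}
u_\sigma^*u_\sigma=I,\qquad J\Psi_\sigma\psi=u_\sigma J,\qquad \pi\Phi_\sigma|_E=a_\sigma u_\sigma .
\end{equation}
For $\sigma\ge0$, write $\pi\Phi_\sigma\pi=ag$ as in Lemma~\ref{lem:pi}. If $a>0$, then $(\psi\Psi_\sigma\psi,g)\in\hat G$, and \eqref{eq:J} gives $J\Psi_\sigma\psi=gJ$. Thus $u_\sigma=g$ and $a_\sigma=a$, and \eqref{eq:u} holds. This covers all sufficiently small nonnegative times. For a fixed sequence of modes, the terms of \eqref{eq:u} are analytic in the times, so the claim follows.

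If $a=0$, then $a_\sigma=0$. Hence $a_\sigma\ge0$ for every $\sigma\ge0$. Also $a_\sigma=1$ when all times vanish. For small real times we therefore have $a_\sigma>0$, and then \eqref{eq:u} shows that $u_\sigma$ is determined by $\Phi_\sigma$. Let $\bar\sigma$ be $\sigma$ in reverse order with its times negated, so that $\Phi_{\bar\sigma}=\Phi_\sigma^{-1}$. We obtain
\begin{equation}\label{eq:relations}
u_{\tau\bar\sigma\sigma\tau'}=u_{\tau\tau'},\qquad u_{(i,s)(i,t)}=u_{(i,s+t)},
\end{equation}
first for small times and then, by analyticity, for all times.

\emph{Step 3: the skew-symmetric factor.}
Let $\mathcal Y$ be the span of the ranges of $\Psi_{\tau'}J'$ over all words $\tau'$, including those with negative times. For $y\in\mathcal Y$, put $\nu(y)=\sup_\tau\|J\Psi_\tau y\|$, again over all words. This seminorm is finite because every $u_{\tau\tau'}$ is orthogonal. Clearly $\nu(\Psi_\sigma y)\le\nu(y)$. By \eqref{eq:relations}, we have $J\Psi_{\tau\bar\sigma}\Psi_\sigma y=J\Psi_\tau y$, so equality holds.

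Since $\psi$ is a limit of matrices $\Psi_\sigma$, it also preserves $\mathcal Y$ and $\nu$. Therefore
\[
\nu(y-\psi y)=\nu(\psi y-\psi^2y)=0,\qquad y\in\mathcal Y .
\]
Together with \eqref{eq:u}, this gives
\[
u_{\tau\tau'}=J\Psi_\tau\Psi_{\tau'}J'=J\Psi_\tau\psi\Psi_{\tau'}J'=u_\tau u_{\tau'} .
\]
By \eqref{eq:relations}, the map $t\mapsto u_{(i,t)}$ is a one-parameter group of orthogonal maps. Thus $u_{(i,t)}=e^{tS_i}$ with $S_i$ skew-symmetric on $E$.

\emph{Step 4: the cone-preserving factor.}
For linear maps $X\colon E\to\R^n$, define $B_iX=A_iX-XS_i$. The flow of the family $B$ along $\sigma$ is $\Theta_\sigma X=\Phi_\sigma Xu_\sigma^{-1}$. Let $\iota\colon E\to\R^n$ be the inclusion, and restrict $B$ to the invariant subspace $\mathcal X$ spanned by $\{\Theta_\sigma\iota:\sigma\ge0\}$.

Equation \eqref{eq:u} gives $\pi\Theta_\sigma\iota=a_\sigma I$. Hence there is a linear form $\ell$ on $\mathcal X$ with $\pi X=\ell(X)I$, and
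\begin{equation}\label{eq:ell}
\pi\Phi_\sigma X=\ell(\Theta_\sigma X)\,u_\sigma,\qquad X\in\mathcal X,\ \sigma\ge0 .
\end{equation}
By \eqref{eq:ell} and the irreducibility of $A$, the forms $\ell\circ\Theta_\sigma$ with $\sigma\ge0$ have no common nonzero null vector. The closed convex cone
\[
K=\{X\in\mathcal X:\ell(\Theta_\sigma X)\ge0\text{ for all }\sigma\ge0\}
\]
therefore contains no line. It is invariant under $e^{tB_i}$ for $t\ge0$. It contains $\iota$, because $a_\sigma\ge0$ for $\sigma\ge0$, and so it spans $\mathcal X$. Thus $B$ is cone-preserving.

Finally, define $\Xi\colon E\otimes\mathcal X\to\R^n$ by $\Xi(z\otimes X)=Xz$. Then $\Xi(S_i\oplus B_i)=A_i\Xi$. The map $\Xi$ is nonzero, so it is onto by irreducibility. Suppose that $\sum_kX_kz_k=0$, where $z_1,\dots,z_d$ is a basis of $E$. By \eqref{eq:ell}, we have $\sum_k\ell(\Theta_\sigma X_k)u_\sigma z_k=0$. Hence $\ell(\Theta_\sigma X_k)=0$ for all $k$ and $\sigma\ge0$, and every $X_k$ is zero. So $\Xi$ is a similarity between $S\oplus B$ and $A$.
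\end{proof}

We can now assemble the proofs of the results in Section~\ref{sec:main}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A shift does not affect any of the three conditions. Thus Propositions~\ref{prop:path} and~\ref{prop:split} show that (a) implies (c). Proposition~\ref{prop:bound} shows that (b) implies (a).

Suppose that $A=S\oplus B$, and take $W=S$. The matrices $S_i\oplus S_i$ annihilate $\sum_ke_k\otimes e_k$, so $B$ is a restriction of $W\oplus A$. By Proposition~\ref{prop:cone} and the orthogonality of the flow of $S$,
\[
\mu(\cT_1(W\oplus A))\ge\mu(\cT_1(B))=\Lambda_1(B)=\Lambda_1(A).
\]
With Proposition~\ref{prop:bound}, this proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Let $A'$ range over the constituents of $A^{\oplus p}$. Block triangularity gives $\Lambda_1(A')\le\Lambda_p(A)$ and
\begin{equation}\label{eq:blocks}
\mu(\cT_1(W\oplus A^{\oplus p}))=\max_{A'}\mu(\cT_1(W\oplus A')).
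\end{equation}
Under (a), Lemma~\ref{lem:lift}(ii) gives a constituent with $\Lambda_p(A)\le\cU_{m^p,1}(A')\le\Lambda_1(A')$. Both inequalities must be equalities, so Theorem~\ref{thm:main} gives (c). Under (c), take the weights supplied by Theorem~\ref{thm:main} for $A'$. Then \eqref{eq:blocks} and Lemma~\ref{lem:lift}(iii) give (b), which in turn implies (a).
\end{proof}

\section{Saturation}\label{sec:skew}

Corollary~\ref{cor:general} leaves open whether the skew-symmetric bounds approach the exponent as their order grows. We answer this by computing their limit. For a family $A$ of order $n$ and $\cT=\cT_1(A)$, define
\[
\cD(A)=\inf\bigl\{\lambda: P\cT+\cT^\top P\preceq2\lambda P\text{ for some }P=\diag(P_1,\dots,P_N)\succ0\bigr\},
\]
where the blocks $P_i$ have order $n$. For fixed $\lambda$ the constraint is a linear matrix inequality, so $\cD(A)$ can be found by bisection.

\begin{theorem}\label{thm:skew}
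For every family $A$ of order $n$, we have $\cV_{m,p}(A)\le\cD(A^{\oplus p})$. Equality holds whenever $m\ge(n^p+1)\sqrt N+p-1$.
\end{theorem}

The idea that matrix-valued perturbations make a scaling bound exact comes from the theory of the structured singular value~\cite{Bercovici1994,Ball2016}; see also~\cite{Shalit2025}. We adapt its separation argument to the unbounded set of real skew-symmetric weights and combine it with a rank bound.

\begin{proof}
Suppose that $P$ is feasible for $\lambda$ and $W$ is skew-symmetric. Then $\diag(I\otimes P_1,\dots,I\otimes P_N)$ satisfies the same inequality for $\cT_1(W\oplus A)$, because the additional diagonal blocks $(W_i+W_i^\top)\otimes P_i$ vanish. Hence $\cV_{m,1}(A)\le\cD(A)$. By Lemma~\ref{lem:lift},
\[
\cV_{m-p+1,1}(A^{\oplus p})\le\cV_{m,p}(A)\le\cV_{m^p,1}(A^{\oplus p}),
\]
where the first inequality requires $m\ge p$. It remains to prove that $\cV_{m,1}(A)\ge\cD(A)$ for $m\ge(n+1)\sqrt N$.

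A similarity makes the off-diagonal blocks of a block triangular family arbitrarily small, so $\cD(A)$ is at most the largest value of $\cD$ on the constituents. In view of \eqref{eq:blocks}, we may assume that $A$ is irreducible. After a shift, $\cD(A)=0$.

Normalizing the trace and taking a limit, we find a nonzero block diagonal $P\succeq0$ with $P\cT+\cT^\top P\preceq0$. If $P\xi=0$, this semidefinite form vanishes at $\xi$, so $P\cT\xi=0$. Take $\xi=e_i\otimes x$ with $x\in\ker P_i$. We obtain $A_ix\in\ker P_i$, and $x\in\ker P_j$ whenever $q_{ij}>0$. The kernels therefore coincide and are invariant under $A$, so $P\succ0$.

No symmetric block diagonal $P'$ satisfies $P'\cT+\cT^\top P'\prec0$. Otherwise, $P+\eta P'$ with small $\eta>0$ would show that $\cD(A)<0$. By separation, there is $Z\succeq0$ with $\tr Z=1$ such that the diagonal blocks of $\cT Z+Z\cT^\top$ vanish.

If $k$ affine equations have a positive semidefinite solution, then they have one whose rank $\varrho$ satisfies $\varrho(\varrho+1)\le2k$~\cite{Barvinok1995,Pataki1998}. Here $2k=Nn(n+1)+2\le N(n+1)^2$, so we may assume $\varrho\le m$. Write $Z=X^\top X$ with $X=[X_1\ \cdots\ X_N]$ and $X_i\in\R^{m\times n}$. Partition $Y=X\cT^\top$ in the same way. Then $X_i^\top Y_i+Y_i^\top X_i=0$, so $X_i+Y_i$ and $X_i-Y_i$ have the same Gram matrix. Since $m>n$, there are $O_i\in SO(m)$ with
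\begin{equation}\label{eq:O}
O_i(X_i+Y_i)=X_i-Y_i .
\end{equation}

Now regard \eqref{eq:O}, with $Y=X(\cT^\top-sI)$, as a square linear system in the unknown $X$. Its determinant $\chi_O(s)$ is a polynomial with $\chi_O(0)=0$. For real $s$, a real solution satisfies $\tr(X(\cT^\top-sI)X^\top)=0$, as one sees by taking Frobenius norms in \eqref{eq:O}. This forces $X=0$ if $s>\|\cT\|$. Hence $\chi_O$ is not the zero polynomial.

The matrices without the eigenvalue $-1$ are dense in $SO(m)$. Choose such matrices $O_i'$ tending to $O_i$. By Hurwitz's theorem, $\chi_{O'}$ has a complex root $s'$ tending to zero. The matrices $W_i=(O_i'+I)^{-1}(O_i'-I)$ are skew-symmetric, and a nonzero complex solution $X$ at $s'$ satisfies
\[
W_iX_i+X_iA_i^\top+\sum_jq_{ji}X_j=s'X_i,\qquad i=1,\dots,N .
\]
Thus $s'$ is an eigenvalue of $\cT_1(W\oplus A)$, and $\cV_{m,1}(A)\ge0$.
\end{proof}

Since the supremum over $m$ is reached at a finite order, we obtain the following consequence.

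\begin{corollary}\label{cor:skew}
We have $\sup_m\cV_{m,p}(A)=\Lambda_p(A)$ if and only if the conditions of Corollary~\ref{cor:general} hold. Otherwise, the interval of $\alpha$ with $\cD(A^{\oplus p})<p\alpha\le\Lambda_p(A)$ is nonempty. For these $\alpha$, the system with matrices $A_i-\alpha I$ is not exponentially $p$th mean stable, and no skew-symmetric weights of any order detect this.
\end{corollary}

\begin{example}
Let $N=3$, let $q_{ij}=1$ for $i\ne j$, and let
\[
A_k=\begin{bmatrix}\cos(2\pi k/3)&\sin(2\pi k/3)\\ \sin(2\pi k/3)&-\cos(2\pi k/3)\end{bmatrix},\qquad k=1,2,3 .
\]
The matrix $\cT=\cT_1(A)$ is symmetric, so $P=I$ shows that $\cD(A)=\mu(\cT)$. Since $\sum_k(sI-A_k)^{-1}=3s(s^2-1)^{-1}I$, a number $s-3$ with $s\ne\pm1$ is an eigenvalue of $\cT$ exactly when $3s=s^2-1$. Hence
\[
\cV_{m,1}(A)=\mu(\cT)=\frac{\sqrt{13}-3}{2}\quad\text{for every }m .
\]

This irreducible family does not split. A skew-symmetric factor of order two is excluded because $A_1$ has distinct real eigenvalues. Since $A_1+A_2+A_3=0$, the Lie--Trotter formula shows that an invariant proper cone would be invariant under $e^{tA_k}$ for all real $t$. These matrices generate $SL_2(\R)$, which contains $-I$, so there is no such cone. Thus the unweighted bound is strictly below $\Lambda_1(A)$, and skew-symmetric weights do not improve it at all.
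\end{example}

\begin{remark}
For $p=1$ and fixed $N$, the order in Theorem~\ref{thm:skew} is optimal up to a constant factor. Let $A$ be an irreducible skew-symmetric family of order $n$. Then $\cD(A)=\Lambda_1(A)=0$, and $d=n$ in Lemma~\ref{lem:pi}. Propositions~\ref{prop:path} and~\ref{prop:split} give $\cV_{m,1}(A)\le\cU_{m,1}(A)<0$ for all $m<n/2$.
\end{remark}

\section{Gap estimate}\label{sec:gap}

We return to arbitrary stable weights. Call a family of order $n\ge2$ \emph{generic} if the Lie algebra that it generates contains $\mathfrak{sl}_n(\R)$. This holds outside a proper algebraic set, because $\mathfrak{sl}_n(\R)$ can be generated by two elements. Generic families are irreducible, and they remain generic under shifts.

\begin{theorem}\label{thm:gap}
Let $A$ be generic and let $p$ be odd. If $A$ is cone-preserving, then $\mu(\cT_p(A))=\Lambda_p(A)$. Otherwise, there are $c,\gamma>0$, depending only on $A$, $Q$, and $p$, such that
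\[
\Lambda_p(A)-\cU_{m,p}(A)\ge c\,m^{-\gamma}\quad\text{for all }m\ge1 .
\]
\end{theorem}

We show that nearly exact weights would approximate a function with a singularity by an exponential polynomial of low order. The first of three lemmas limits the quality of such an approximation.

\begin{lemma}\label{lem:kink}
Let $p$ be odd and $a,b>0$. There is $c>0$ with the following property. Suppose that $f$ has norm at most $b$ in $C^{p+1}[-a,a]$, that $f(0)=0$, and that $|f'|\ge a$ on $[-a,a]$. If $g(t)=\xi^\top e^{tD}\zeta$ with $D$ of order $L$, then
\[
\int_{-a}^a\bigl|\,|f(t)|^p-g(t)\bigr|\,dt\ge cL^{-p-1}.
\]
\end{lemma}

\begin{proof}
Since $p$ is odd, the distributional derivative of $|f|^p$ of order $p+1$ is a uniformly bounded function plus a point mass at zero of size $\beta=2\,p!\,|f'(0)|^p$. Fix a smooth function $\phi$ supported in $(-1,1)$ with $\phi(0)=1$. Let $\Delta=c_0/L$ with $0<c_0\le a/2$. For integers $|k|\le L$, put
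\[
\langle\varphi\rangle_k=\Delta^{-p-1}\int\varphi(t)\,\phi^{(p+1)}(t/\Delta-k)\,dt .
\]
Integration by parts gives $\langle|f|^p\rangle_k=\beta\phi(-k)+O(\Delta)$. The Toeplitz matrix $[\langle|f|^p\rangle_{k-l}]_{k,l=0}^L$ therefore differs from $\beta I$ by $O(L\Delta)$ in norm. For small $c_0$, its least singular value is at least $\beta/2$.

On the other hand, $\langle g\rangle_k=\xi^\top e^{k\Delta D}\zeta'$ for some $\zeta'$. The corresponding Toeplitz matrix has rank at most $L$, so it is singular. Hence
\[
\frac\beta2\le\sum_{|k|\le L}\bigl|\langle|f|^p-g\rangle_k\bigr|
\le2\|\phi^{(p+1)}\|_\infty\,\Delta^{-p-1}\int_{-a}^a\bigl|\,|f|^p-g\bigr|\,dt ,
\]
which proves the lemma.
\end{proof}

Fix a closed walk from mode $1$ that visits every mode, as in Section~\ref{sec:proof}. A \emph{box} is a set of words whose modes follow this walk a fixed number of times, and whose times range over a product of nondegenerate compact intervals in $[0,\infty)$. Inserting letters with time zero turns any $\sigma\ge0$ into a member of arbitrarily small boxes without changing $\Phi_\sigma$. For a box $\cB$, let $\cB^j$ be the box of concatenations of $j$ words from $\cB$.

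\begin{lemma}\label{lem:contract}
Let $A$ be generic. There are $C>0$ and finitely many boxes with the following property. For every matrix $X$ with $n$ rows and $\|X\|=1$, one of these boxes $\cB$ is such that, for all $j\ge1$ and $\tau\in\cB^j$, the matrix $\Phi_\tau X/\|\Phi_\tau X\|$ is within $C2^{-j}$ of a matrix of rank one and norm one.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pi}, the map $\pi\Phi_\sigma|_E$ is a multiple of an orthogonal map for all $\sigma\ge0$. This is a polynomial condition on $\Phi_\sigma$, so it holds for all real times. The products with real times include $SL_n(\R)$, which forces $d=1$.

Let $x$ be a unit vector. By irreducibility, a positive multiple of some element of $\cS\pi\cS$ has the form $T=uv^\top$ with $\|v\|=1$, $|v^\top u|=1$, and $v^\top x\ne0$. Choose $0<\kappa<\min\{|v^\top x|,1/(4\|u\|)\}$. If $\|T'-T\|\le\kappa/2$ and $|v^\top z|\ge\kappa\|z\|$, then
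\[
|v^\top T'z|\ge\tfrac12|v^\top z|,\qquad \|T'z\|\le2\|u\|\,|v^\top z| ,
\]
and so $|v^\top T'z|\ge\kappa\|T'z\|$. If $T'$ is close enough to $T$, its second exterior power also satisfies $\|\wedge^2T'\|\le1/8$. Since $T\in\cC$, there is a box $\cB$ on which every $\Phi_\sigma$ is a positive multiple of such a matrix $T'$.

The open sets $\{z:|v^\top z|>\kappa\}$ obtained in this way cover the unit sphere. Take a finite subcover. Given $X$, choose a unit vector $\xi$ with $\|X\xi\|=1$, and take the box whose open set contains $X\xi$. A product $P$ of $j$ of the matrices $T'$ satisfies $\|PX\|\ge\kappa2^{-j}$ and $\|\wedge^2(PX)\|\le8^{-j}$. The ratio of the second singular value of $PX$ to the first is therefore at most $\kappa^{-2}2^{-j}$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $A$ be generic and not cone-preserving. There are $a>0$ and finitely many boxes with the following property. For all unit vectors $v$ and $x$, one of these boxes has a time coordinate $t$ such that, for all values of the other coordinates, $f(t)=v^\top\Phi_\sigma x$ has a zero $t_0$, the interval $[t_0-a,t_0+a]$ lies in the range of $t$, and $|f'|\ge a$ on this interval.
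\end{lemma}

\begin{proof}
Fix $v$ and $x$. The Lie algebra of the vector fields $z\mapsto A_iz$ has full rank on $\R^n\setminus\{0\}$. By Krener's accessibility theorem~\cite{Krener1974}, there is a word $\sigma_0$ with positive times at which the derivatives of $\Phi_{\sigma_0}x$ with respect to the times span $\R^n$. Put $x_1=\Phi_{\sigma_0}x$.

Suppose that $v^\top\Phi x_1\ne0$ for all $\Phi\in\cS$. Since $\cS$ is connected, either $x_1$ or $-x_1$ belongs to the closed convex invariant cone $\{z:v^\top\Phi z\ge0\text{ for all }\Phi\in\cS\}$. By irreducibility, this cone contains no line and spans $\R^n$, contrary to the hypothesis.

Hence $v^\top\Phi_{\sigma_1}x_1=0$ for some $\sigma_1\ge0$. Since $v^\top\Phi_{\sigma_1}\ne0$, this zero of $v^\top\Phi_{\sigma_1\sigma_0}x$ is simple in one of the positive times of $\sigma_0$. By the implicit function theorem, a small box has the required property for all pairs near $(v,x)$. Compactness completes the proof.
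\end{proof}

These lemmas give the estimate as follows.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The first assertion is Proposition~\ref{prop:cone}. For the second, shift so that $\Lambda_p(A)=0$. Let $W$ be stable of order $m$, with $\mu(\cT_p(W\oplus A))=-\epsilon$. We may assume $\epsilon\le\epsilon_0$. Below, $C$ denotes varying constants that depend only on $A$, $Q$, and $p$.

Take $V$ and $F$ from Lemma~\ref{lem:F}, and let $|\cdot|$ be the norm \eqref{eq:norm} of $V$. Scale $F$ so that $\delta=h-F$ is nonnegative for $|y|\le1$ and vanishes at some $(i,y_0,X_0)$ with $|y_0|\le1$ and $\|X_0\|=1$. There are only finitely many choices of $i$, so we may assume $i=1$.

Since $F=\cK_\epsilon F$ and $e^{\epsilon t}-1\le\epsilon te^{\epsilon_0t}$, we have
\[
\cK_0\delta\le\delta+(\cK_\epsilon-\cK_0)F\le\delta+(\cK_\epsilon-\cK_0)h\le\delta+C\epsilon h .
\]
Iteration gives $\cK_0^k\delta\le\delta+Ck\epsilon h$. Let $\cB$ be a box of words of length $k$, obtained by concatenating boxes from Lemmas~\ref{lem:contract} and~\ref{lem:cross}. The kernel of $\cK_0^k$ is at least $C^{-k}$ on $\cB$. Therefore, for $|y|\le1$ and $\|X\|=1$,
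\begin{equation}\label{eq:defect}
\int_{\cB}\delta_1(\Psi_\sigma y,\Phi_\sigma X)\,d\sigma\le C^k\bigl(\delta_1(y,X)+\epsilon\bigr),
\end{equation}
where $d\sigma$ is Lebesgue measure on the times. The volume of $\cB$, and the least singular value of $\Phi_\sigma$ for $\sigma\in\cB$, are also at least $C^{-k}$.

Fix $j\ge1$, and let $\cB_0$ be the box that Lemma~\ref{lem:contract} assigns to $X_0$. By \eqref{eq:defect}, some $\tau'\in\cB_0^j$ satisfies $\delta_1(\Psi_{\tau'}y_0,\Phi_{\tau'}X_0)\le C^j\epsilon$. Put $y_1=\Psi_{\tau'}y_0$ and $X_1=\Phi_{\tau'}X_0/\|\Phi_{\tau'}X_0\|$. Since $\delta$ is homogeneous of degree $p$ in $X$, there are unit vectors $x$ and $z$ with
\[
\delta_1(y_1,X_1)\le C^j\epsilon,\qquad\|X_1-xz^\top\|\le C2^{-j}.
\]

Next, let $\cB_1$ be the box that Lemma~\ref{lem:contract} assigns to the identity matrix. Apply \eqref{eq:defect} at $(y_1,X_1)$, and sum over the boxes $\mathcal E$ of Lemma~\ref{lem:cross}. We find $\tau\in\cB_1^j$ such that
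\begin{equation}\label{eq:small}
\sum_{\mathcal E}\int_{\mathcal E}\delta_1\Bigl(\Psi_{\tau\sigma}y_1,\frac{\Phi_\tau}{\|\Phi_\tau\|}\Phi_\sigma X_1\Bigr)\,d\sigma\le C^j\epsilon .
\end{equation}
There are unit vectors $u$ and $v$ for which $\Phi_\tau/\|\Phi_\tau\|$ is within $C2^{-j}$ of $uv^\top$. The function $h_1$ is Lipschitz on bounded sets. Thus, uniformly on the boxes $\mathcal E$,
\[
h_1\Bigl(\frac{\Phi_\tau}{\|\Phi_\tau\|}\Phi_\sigma X_1\Bigr)=h_1(uz^\top)\,|v^\top\Phi_\sigma x|^p+O(2^{-j}),
\]
and $h_1(uz^\top)\ge1/C$. Put
\[
g(\sigma)=\frac{F_1(\Psi_{\tau\sigma}y_1,\Phi_{\tau\sigma}X_1)}{\|\Phi_\tau\|^p\,h_1(uz^\top)} .
\]
For the box $\mathcal E$ that Lemma~\ref{lem:cross} assigns to $(v,x)$, inequality \eqref{eq:small} gives
\[
\int_{\mathcal E}\bigl|\,|v^\top\Phi_\sigma x|^p-g(\sigma)\bigr|\,d\sigma\le C^j\epsilon+C2^{-j}.
\]

Let $t$ be the distinguished time of $\mathcal E$, and let $l$ be its mode. As a function of $t$, the function $g$ has the form $\xi^\top e^{tD}\zeta$, where $D=V_l\oplus A_l^{\oplus p}$ has order $L=2(mn)^p$. Apply Lemma~\ref{lem:kink} around the zero $t_0$ and integrate over the other times. This yields
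\[
c_1L^{-p-1}\le C^j\epsilon+C2^{-j}
\]
with $c_1>0$ independent of $m$, $W$, and $j$. Choose the least $j\ge1$ for which $C2^{-j}\le c_1L^{-p-1}/2$. Then $j=O(1+\log m)$, and hence $\epsilon\ge cm^{-\gamma}$ for suitable $c,\gamma>0$.
\end{proof}

\begin{example}
The numerical example in~\cite{Mei2018} has the matrices
\[
A_1=\begin{bmatrix}1.1&1.8\\1.75&-0.5\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1.1&-2.05\\1.95&-0.15\end{bmatrix}.
\]
The eigenvalues of $A_2$ are not real, so the family is irreducible and not cone-preserving. The traceless parts of $A_1$ and $A_2$ are linearly independent and have no common real eigenvector, so they generate $\mathfrak{sl}_2(\R)$. The family is therefore generic. By Theorem~\ref{thm:gap}, no stable weights give the exact exponent of any odd moment. By Theorem~\ref{thm:skew}, we have $\cV_{m,1}(A)=\cD(A)<\Lambda_1(A)$ for all $m\ge5$.
\end{example}

\section{Conclusion}

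We have classified the Markov jump linear systems, driven by an irreducible Markov process, for which Kronecker weights of finite order are exact. For the first moment of an irreducible system, they are the Kronecker sums of a skew-symmetric system and a cone-preserving system. The bound from skew-symmetric weights reaches the value of a linear matrix inequality problem at an explicit order, and it leaves a positive gap outside the exact cases. For odd moments of generic systems without an invariant cone, reducing the gap to $\epsilon$ with any stable weights requires an order at least a constant times a positive power of $1/\epsilon$.

\begin{thebibliography}{99}

\bibitem{Feng1992}
X.~Feng, K.~A. Loparo, Y.~Ji, H.~J. Chizeck, Stochastic stability properties of jump linear systems, IEEE Trans. Automat. Control 37 (1992) 38--53.

\bibitem{Costa2013}
O.~L.~V. Costa, M.~D. Fragoso, M.~G. Todorov, Continuous-Time Markov Jump Linear Systems, Springer, 2013.

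\bibitem{Ogura2014}
M.~Ogura, C.~F. Martin, Stability analysis of positive semi-Markovian jump linear systems with state resets, SIAM J. Control Optim. 52 (2014) 1809--1831.

\bibitem{Protasov1997}
V.~Yu. Protasov, The generalized joint spectral radius. A geometric approach, Izv. Math. 61 (1997) 995--1030.

\bibitem{Ogura2016}
M.~Ogura, V.~M. Preciado, R.~M. Jungers, Efficient method for computing lower bounds on the $p$-radius of switched linear systems, Systems Control Lett. 94 (2016) 159--164.

\bibitem{Mei2018}
W.~Mei, M.~Ogura, Kronecker weights for instability analysis of Markov jump linear systems, arXiv:1806.03364.

\bibitem{Chitour2021}
Y.~Chitour, G.~Mazanti, P.~Monmarch\'e, M.~Sigalotti, On the gap between deterministic and probabilistic Lyapunov exponents for continuous-time linear systems, arXiv:2112.07005.

\bibitem{Protasov2017}
V.~Yu. Protasov, A.~S. Voynov, Matrix semigroups with constant spectral radius, Linear Algebra Appl. 513 (2017) 376--408.

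\bibitem{Guivarch2016}
Y.~Guivarc'h, \'E.~Le Page, Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions, Ann. Inst. Henri Poincar\'e Probab. Stat. 52 (2016) 503--574.

\bibitem{Wielandt1950}
H.~Wielandt, Unzerlegbare, nicht negative Matrizen, Math. Z. 52 (1950) 642--648.

\bibitem{Radjavi2000}
H.~Radjavi, P.~Rosenthal, Simultaneous Triangularization, Springer, 2000.

\bibitem{Hofmann1966}
K.~H. Hofmann, P.~S. Mostert, Elements of Compact Semigroups, Merrill, 1966.

\bibitem{Bercovici1994}
H.~Bercovici, C.~Foias, P.~P. Khargonekar, A.~Tannenbaum, On a lifting theorem for the structured singular value, J. Math. Anal. Appl. 187 (1994) 617--627.

\bibitem{Ball2016}
J.~A. Ball, G.~J. Groenewald, S.~ter Horst, Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting, Multidimens. Syst. Signal Process. 27 (2016) 217--254.

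\bibitem{Shalit2025}
O.~M. Shalit, E.~Shamovich, A spectral radius for matrices over an operator space, arXiv:2501.01325.

\bibitem{Barvinok1995}
A.~I. Barvinok, Problems of distance geometry and convex properties of quadratic maps, Discrete Comput. Geom. 13 (1995) 189--202.

\bibitem{Pataki1998}
G.~Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339--358.

\bibitem{Krener1974}
A.~J. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, SIAM J. Control 12 (1974) 43--52.

\end{thebibliography}

\end{document}
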